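# Compressive Source Separation for Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive source separation recovers the abundance maps of a hyperspectral image from few linear measurements. Its theory relies on linear mixing, because linear unmixing commutes with spatial sampling. After a nonlinear mixture this commutation is lost, and the data need not be sparse even when the sources are.

This paper restores an approximate commutation by placing a heavy-tailed random mask in front of a restricted isometry. Consider any known pixelwise bi-Lipschitz mixture with condition number $\xi$, and any orthonormal basis or Parseval frame. We prove that $\xi^2k$ measurements per channel, times a polylogarithmic factor, recover any given sources with high probability. The error is a constant times their best $k$-term error, plus noise terms and an inverse-polynomial tolerance. For exactly sparse sources the guarantee holds for all sources at once. The decoder takes polynomial time, given routines that mix and unmix a single pixel. We also show that, in the compressive regime, every sampling matrix needs order $\xi^2k$ measurements for this error bound. Finally, for an explicit mixture on $n$ pixels, our scheme uses polylogarithmically many measurements, while low-degree polynomial tests need $n^{1/2-o(1)}$ unmasked Gaussian measurements even to detect the signal.

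## I. Introduction

A hyperspectral image (HSI) assigns a spectrum to every pixel of a scene. The quantities of interest are usually the proportions of a few materials at each pixel. These *sources* are far more compressible than the cube is large. Golbabaee, Arberet and Vandergheynst [1] showed how to obtain them directly from compressive measurements when the materials mix linearly with known spectra. They apply the same spatial patterns to every channel, multiply the measurements by the pseudo-inverse of the mixing matrix, and solve a standard compressed sensing (CS) problem for the sources. They leave nonlinear mixtures as an open direction.

Multiple scattering and intimate mixing make nonlinearity common in practice [2], and it causes a basic difficulty. To undo the mixture one needs the spectrum of an individual pixel, but each measurement is a sum over all pixels. To isolate pixels by sparse recovery one needs sparsity, which is available only after the mixture has been undone.

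We resolve this difficulty for all known bi-Lipschitz pixelwise mixtures. A random mask amplifies a few pixels so much that they can be read from the measurements and unmixed one at a time. These pixels form an importance sample of the current reconstruction error, which suffices to halve that error. The same measurements then expose a sample of the new error. The scheme has the following properties:

- The number of patterns is linear in the sparsity and does not depend on the number of channels.
- The sensor needs to know neither the mixture nor the sparsifying frame, only bounds on their parameters.
- The mixture need not be differentiable, monotone or close to linear, and it may vary from pixel to pixel. The frame need not be incoherent with the pixel basis.

Section II fixes the model and Section III describes the scheme. Section IV reviews earlier results and states the guarantees and the two lower bounds. Section V specializes them to HSI. The proofs are in the Appendix.

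## II. Background and Notations

### A. CS of Multichannel Signals

The data is a matrix $X\in\mathbb R^{n\times n_2}$ with $n\ge2$ pixels and $n_2$ channels. We use the *uniform* acquisition of [1], where one matrix $A\in\mathbb R^{m\times n}$ acts on all channels:
$$Y=AX+Z. \tag{1}$$
Thus $m$ counts measurements per channel, and $Z$ is noise.

For a matrix $M$, we write $M_i$ for its $i$th row, $|M_i|$ for the Euclidean norm of that row, and $\|M\|$ for the Frobenius norm. The operators $\mathrm{Row}_s$ and $\mathrm{Th}_s$ keep the $s$ largest rows and the $s$ largest entries, respectively. We put
$$\|M\|_{(s)}=\|\mathrm{Row}_sM\|,\qquad \|M\|_{[s]}=\|\mathrm{Th}_sM\|,\qquad \sigma_s(M)=\|M-\mathrm{Th}_sM\|.$$
The letters $C,c$ denote positive absolute constants that may change between occurrences.

The restricted isometry property (RIP) constant $\delta_s(B)$ is the least $\delta$ such that $\big||Bx|^2-|x|^2\big|\le\delta|x|^2$ for all $x$ with at most $s$ nonzero entries. A normalized Gaussian or Bernoulli matrix has $\delta_s\le\delta$ with high probability once [18, Ch. 9]
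$$m\ge C\delta^{-2}s\log(2n). \tag{2}$$

### B. Sparse Sources

The $\rho$ sources are the columns of $S\in\mathbb R^{n\times\rho}$. Let $\Psi\in\mathbb R^{n\times d}$ satisfy $\Psi\Psi^T=\mathrm{Id}$, so that $\Psi$ is an orthonormal basis or a Parseval frame. We measure compressibility by $\sigma_k(\Psi^TS)$, where $1\le k\le d\rho$ is the total sparsity. Throughout,
$$\Lambda=\log(2d\rho).$$

### C. The Nonlinear Mixture Model

Let $\Omega\subset\mathbb R^\rho$ be a closed set containing the rows of $S$, for instance the simplex. The model is
$$X=F(S)+E,\qquad F(S)_i=f_i(S_i), \tag{3}$$
where $E$ is a modelling error. Each $f_i:\mathbb R^\rho\to\mathbb R^{n_2}$ is $\mathcal U$-Lipschitz and satisfies
$$|f_i(s)-f_i(s')|\ge\mathcal L|s-s'|\qquad(s,s'\in\Omega),$$
with $0<\mathcal L\le\mathcal U$. The *condition number* of the mixture is $\xi=\mathcal U/\mathcal L$.

A *pixel unmixer* is a map $g_i:\mathbb R^{n_2}\to\mathbb R^\rho$ such that
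$$|g_i(x)-s|\le\frac3{\mathcal L}\,|x-f_i(s)|\qquad(x\in\mathbb R^{n_2},\ s\in\Omega). \tag{4}$$
One always exists. By the triangle inequality, any point of $\Omega$ that minimizes $|x-f_i(\cdot)|$ within a factor two satisfies (4). This is a problem in $\rho$ variables, which arises at each pixel even without compression. We treat $f_i$ and $g_i$ as subroutines available to the decoder.

## III. Masked Acquisition and Nonlinear Decorrelation

### A. The Sampling Matrix

Let $\omega_i$ be uniform signs, and let $t_i\ge1$ satisfy $\Pr(t_i>u)=u^{-2}$ for $u\ge1$. All these variables are independent. Given a fixed RIP matrix $B\in\mathbb R^{m\times n}$, we sample with
$$A=BD,\qquad D=\mathrm{diag}(\omega_it_i). \tag{5}$$
With probability at least $0.9$ the average of the $t_i^2$ is $O(\log n)$, so the mask adds only a logarithmic factor to the sensing energy.

### B. The Decorrelation Identity

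Let $\varphi(u)$ equal $0$ on $[0,1]$, $\ 3(u-1)^2-2(u-1)^3$ on $[1,2]$, and $1$ on $[2,\infty)$. For a level $\lambda>0$ and $x\in\mathbb R^\rho$, define
$$\beta(x)=\varphi(|x|/\lambda)\,x,\qquad \zeta(x)=\frac{|x|}{2\lambda}\varphi'(|x|/\lambda)\,x.$$
Both maps vanish for $|x|\le\lambda$ and are $C$-Lipschitz, and $|\zeta|\le3\lambda$. They act on matrices row by row. Since $t_i$ has density $2u^{-3}$,
$$\mathbb E\,[t_i\zeta(t_ix)]=x\int_1^\infty\frac{|x|}{\lambda}\varphi'\Big(\frac{u|x|}{\lambda}\Big)du=x-\beta(x). \tag{6}$$
Hence $\beta(x)+t_i\zeta(t_ix)$ is an unbiased estimate of $x$ that uses $x$ only when $t_i|x|>\lambda$.

This estimate has heavy tails. We control them by truncating the masked frame:
$$\Phi_{il}=t_i\Psi_{il}\,\mathbf 1\{t_i|\Psi_{il}|\le1\}.$$

### C. The Recovery Algorithm

**Algorithm 1.** The parameters are positive integers $k,K,T$ and a bound $r_0\ge\|S\|$. Start from $\widehat S=0$. For $j=0,\dots,T-1$, set $r=2^{-j}r_0$ and $\lambda=r/\sqrt K$, and do the following.

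1. *Read the amplified pixels.* Put $Y'=Y-AF(\widehat S)$ and $V=0$. Repeat $\lceil\log_2n\rceil$ times
$$V\leftarrow\mathrm{Row}_{2K}\big(V+B^T(Y'-BV)\big).$$
Then set $P=V+B^T(Y'-BV)$.
2. *Unmix.* For each $i$, set $\widetilde\Delta_i=g_i\big(F(\widehat S)_i+(D^{-1}P)_i\big)-\widehat S_i$.
3. *Estimate the coefficients of the error.* Set $\Gamma=\Psi^T\beta(\widetilde\Delta)+\Phi^T\zeta(\mathrm{diag}(t)\widetilde\Delta)$.
4. *Threshold.* Form $\Theta'$ by rounding each entry of $\mathrm{Th}_k(\Psi^T\widehat S+\Gamma)$ to the nearest multiple of $r/(8\sqrt k)$. If $\|\Psi\Theta'-\widehat S\|\le2r$, replace $\widehat S$ by $\Psi\Theta'$.

The algorithm calls each $f_i$ and $g_i$ exactly $T$ times and otherwise uses polynomially many arithmetic operations. It needs no estimate of the noise level.

## IV. Main Theoretical Analysis

### A. Compressed Sensing and Nonlinear Models

The closest algorithmic result is due to Blumensath [3, Sec. 2.3]. It treats measurements $Af(x)$ of a sparse $x$, where the entrywise map $f$ is a small perturbation of the identity. A larger literature places the nonlinearity *after* the projection [4], [5]. There the random matrix still acts on a sparse vector.

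For general nonlinear signal models, random matrices are known to preserve the distances within the model [6], [7]. Decoding then requires a nonconvex search, or an oracle that projects onto the whole model [8]. A pixel unmixer does not supply such a projection, since sparsity couples all the pixels. In the streaming literature, [9] and [10] sketch entrywise transforms of a matrix for particular classes of functions, with applications to matrix products and low-rank approximation. We know of no earlier efficient CS guarantee for (3) with arbitrary bi-Lipschitz maps and a number of measurements nearly linear in $k$.

Several ingredients are borrowed. The gains $t_i$ are those of precision sampling [11], [12]. Clipped importance-sampling estimates of inner products appear in [13]. Combining random signs with the RIP follows Krahmer and Ward [14], and Step 1 is iterative hard thresholding [15].

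The main technical addition is Lemma 3. It shows that Step 3 tolerates adversarial errors and fails with exponentially small probability, for every frame. This is what lets one set of measurements serve all iterations and all sparse sources.

### B. A Performance Bound for Masked Sampling

We first state the result under hypotheses weaker than (3).

**Definition 1.** Fix maps $F:\mathbb R^{n\times\rho}\to\mathbb R^{n\times n_2}$ and $g_i:\mathbb R^{n_2}\to\mathbb R^\rho$, and constants $\kappa,\mathcal U\ge0$. A pair $(X,S)$ is *admissible*, with defects $e\in\mathbb R_+^n$ and $\nu\ge0$, if
$$|g_i(x)-S_i|\le\kappa|x-X_i|+e_i\quad\text{for all }i,x, \tag{7}$$
$$\|X-F(S')\|\le\mathcal U\|S-S'\|+\nu\quad\text{for all }S'. \tag{8}$$

**Theorem 1.** *Fix $\Psi$, $F$, the $g_i$, and a finite family $\mathcal X$ of admissible pairs with $\|S\|\le r_0$. Let $\mu\ge\max(1,\kappa\mathcal U)$, and suppose that*
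$$K\ge C\big(k\Lambda^2+\log(T|\mathcal X|)\big),\qquad \delta_{8K}(B)\le\frac c{\mu\Lambda}.$$
*With probability at least $1-3/n$ over the mask, $\max_it_i\le n$ and the following holds. For every $(X,S)\in\mathcal X$ and every $Z$, Algorithm 1 applied to (1) returns $\widehat S$ with*
$$\|\widehat S-S\|\le C\Big(\sigma_k(\Psi^TS)+\|e\|+\frac{\kappa\nu}\mu+\kappa\|Z\|\Big)+2^{-T}r_0.$$

In particular, the noise $Z$ may be chosen with knowledge of the mask.

### C. Guarantees for Nonlinear Source Recovery

**Theorem 2.** *Fix a Parseval frame $\Psi$ and a mixture (3) with condition number $\xi$ and pixel unmixers (4). Suppose that $\delta_{8K}(B)\le c/(\xi\Lambda)$.*

*(a) Let $K\ge C(k\Lambda^2+\log T)$. Fix $E$, and fix $S$ with rows in $\Omega$ and $\|S\|\le r_0$. With probability at least $1-3/n$, for every $Z$,*
$$\|\widehat S-S\|\le C\Big(\sigma_k(\Psi^TS)+\frac{\|E\|+\|Z\|}{\mathcal L}+2^{-T}r_0\Big). \tag{9}$$

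*(b) Let $K\ge Ck(\Lambda^2+T+\log\xi)$, and fix $E$. With probability at least $1-3/n$, (9) holds simultaneously for all $Z$ and all $S$ with rows in $\Omega$, $\|S\|\le r_0$ and $\sigma_k(\Psi^TS)=0$.*

The cube is recovered as well, because $\|F(\widehat S)-X\|\le\mathcal U\|\widehat S-S\|+\|E\|$. Inserting (2) gives the measurement count.

**Corollary 1.** *A Gaussian or Bernoulli matrix $B$ with*
$$m=O(\xi^2k\Lambda^5)$$
*rows meets the hypothesis of Theorem 2 with high probability. This holds in (a) when $\log T\le k\Lambda^2$, and in (b) when $T+\log\xi=O(\Lambda^2)$.*

### D. Lower Bounds

For a known linear mixture, the decorrelating scheme of [1] removes the condition number from the measurement count. For nonlinear mixtures this is impossible, even with a sensor designed for the mixture.

**Theorem 3.** *Let $C_0,\xi\ge1$ and $r_0>0$. Suppose that $k$ divides $n$ and $n\ge16\xi^2k\log n$. Take $\rho=n_2=1$ and $\Psi=\mathrm{Id}$. There is a piecewise linear $f$ with slopes $1$ and $\xi$, used at every pixel, with the following property. Suppose a random $m\times n$ matrix $A$ and an arbitrary decoder achieve*
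$$\|\widehat S-S\|\le C_0\sigma_k(S)+r_0/200$$
*from $AF(S)$ with probability at least $2/3$, for each $S$ with $\|S\|\le r_0$. Then*
$$m\ge c\,C_0^{-2}\xi^2k\log(n/k).$$

The proof adapts the channel-capacity argument of Price and Woodruff [16]. The bound concerns compressible sources. It makes no claim about noiseless, exactly sparse ones.

The next result indicates why a mask is needed. Let $\Omega=[-k,k]$ and consider the spiral
$$f(s)=(2k+s)\Big(\cos\frac{\pi s}2,\ \sin\frac{\pi s}2\Big), \tag{10}$$
extended by its endpoint values outside $\Omega$. For $k\ge4$ we may take $\mathcal L=1$ and $\mathcal U=5k$. A pixel unmixer is $g(x)=|x|-2k$.

**Theorem 4.** *Let $p\equiv3\pmod4$ be prime and $n=p+1$. Let $k$ be a multiple of $4$ with $8\le k\le p^{1/4}$. There are an explicit orthonormal basis and a random source $S\in\Omega^n$, $k$-sparse in that basis, for which (10) gives $F(S)=(x,0)$ with $|x|$ constant, and for which the following holds.*

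*Let $A$ be an $m\times n$ standard Gaussian matrix with $m\le\sqrt n/(18k)$. Let $z$ be a standard Gaussian vector, with $A,z,S$ independent, and let $\sigma\ge0$. Put $y=(Ax/|x|+\sigma z)/\sqrt{1+\sigma^2}$. Every polynomial $q$ of degree at most $2k$ satisfies*
$$\big(\mathbb E\,q(A,y)-\mathbb E\,q(A,z)\big)^2\le C\frac{mk}{\sqrt n}\,\mathrm{Var}\,q(A,z).$$

Take $k\asymp\log^2n$. Corollary 1 recovers all these sources from $O(\log^{11}n)$ masked measurements. With $o(\sqrt n/\log^2n)$ Gaussian measurements, no polynomial of degree $2k$ separates the data from pure noise.

Such a bound is standard evidence of computational hardness [17], but it does not cover all algorithms. At infinite precision, lattice methods can exploit integer-valued data [19]. The relevant case is therefore a small inverse-polynomial $\sigma$, a noise level that Theorem 2 tolerates.

### E. Summary of the Bounds

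| Mixture | Sampling | Decoder | Measurements per channel |
|---|---|---|---|
| Any known bi-Lipschitz | Masked, (5) | Algorithm 1 | $O(\xi^2k\Lambda^5)$ suffice for (9) |
| Two slopes | Any | Any | $\Omega(\xi^2k\log(n/k))$ needed for (9) |
| Spiral (10) | Gaussian | Tests of degree $\le2k$ | $\Omega(\sqrt n/k)$ needed for detection |

When $d\rho$ is polynomial in $n$, the first two rows agree up to a polylogarithmic factor.

## V. Applications to Hyperspectral Imaging

### A. Physical Mixing Models

We refer to [2] for the models below. Abundances lie in the simplex, so one can take $r_0=\sqrt n$.

*Post-nonlinear mixtures.* Let $f(s)=h(\mathbf Hs)$, where $\mathbf H$ has full column rank and $h$ acts on each channel with slopes in $[a,b]$, $a>0$. The condition number is at most $b/a$ times that of $\mathbf H$. The unmixer $g(x)=\mathbf H^\dagger h^{-1}(x)$ is explicit.

*Bilinear mixtures.* A quadratic map with Jacobian $J$ satisfies $f(s)-f(s')=J(\frac{s+s'}2)(s-s')$. Theorem 2 therefore applies whenever $J$ has full column rank throughout the simplex. One extends $f$ by composing it with the projection onto the simplex. The interaction terms need not be small.

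If the same quadratic map is used at every pixel, its range spans at most $(\rho+1)(\rho+2)/2$ dimensions. Projecting the rows of $Y$ onto this span preserves $\mathcal L$ and $\mathcal U$ and does not increase the noise. The amount of transmitted data is then independent of $n_2$, as in [1].

### B. Feature Maps of Incompressible Cubes

A spectral index or a pixelwise classifier score may be compressible even when the cube is not. Apply Theorem 1 with $F$ constant equal to $X^0$, $\mathcal U=0$, $e=0$, $\nu=\|X-X^0\|$ and $\mu=1/\eta$.

**Corollary 2.** *Fix any cube $X$, a known reference cube $X^0$, and $\kappa$-Lipschitz maps $g_i$. Put $S_i=g_i(X_i)$, and let $\|S\|\le r_0$, $\ 0<\eta\le1$ and $\log T\le k\Lambda^2$. With $m=O(\eta^{-2}k\Lambda^5)$ masked Gaussian measurements per channel, with high probability,*
$$\|\widehat S-S\|\le C\big(\sigma_k(\Psi^TS)+\eta\kappa\|X-X^0\|+\kappa\|Z\|\big)+2^{-T}r_0.$$

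The features may be selected after the acquisition, provided the choice is independent of the mask.

## VI. Conclusion

Compressive source separation extends to every known pixelwise bi-Lipschitz mixture. It requires a random mask at the sensor and a single-pixel unmixer at the decoder. For the error bound (9), the number of patterns is optimal in the worst case up to logarithmic factors.

The results are theoretical, and neither the constants nor the logarithms have been optimized. The mask has a dynamic range of order $\sqrt n$, and it would be useful to know how far this can be reduced. Unknown nonlinear mixtures are not covered.

## VII. Appendix

### A. Standard Facts

Integrating the tail of $t_i$ gives, for $a\ge0$ and $\tau>0$,
$$\Pr(t_ia>\tau)\le\frac{a^2}{\tau^2},\qquad \mathbb E(t_ia-\tau)_+\le\frac{a^2}\tau,\qquad \mathbb E\,[t_ia\mathbf 1\{t_ia>1\}]\le2a^2. \tag{11}$$
For $a\le1$ we also have $\mathbb E\min(t_i^2a^2,1)=a^2+a^2\log(1/a^2)$, and $a^2\log(1/a^2)\le a^2\log n+1/n$. Hence $\sum_ia_i^2\le1$ implies
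$$\sum_i\mathbb E\min(t_i^2a_i^2,1)\le2+\log n\le3\Lambda. \tag{12}$$

If $M$ has at most $s$ nonzero rows, then
$$\|\mathrm{Row}_sP-M\|\le2\|P-M\|_{(2s)}. \tag{13}$$
Indeed, on the union of the two supports, $\mathrm{Row}_sP$ is at least as close to $P$ as $M$ is. The same inequality holds for entries, with $\mathrm{Th}_s$ and $\|\cdot\|_{[2s]}$.

Besides Bernstein's inequality and symmetrization, we use four classical results [20], [21].

- *Chernoff.* A sum of independent $[0,1]$-valued variables with mean at most $M$ exceeds $2M$ with probability at most $e^{-M/3}$.
- *Talagrand.* A convex $\ell$-Lipschitz function of independent signs exceeds its median by $u\ell$ with probability at most $4e^{-u^2/16}$.
- *Self-bounding functions* [20, Thm. 6.12]. If $Q=\sup_v\sum_i\chi_{i,v}(t_i)$ with $0\le\chi_{i,v}\le1$, then $\mathbb E\exp(Q)\le\exp(2\,\mathbb EQ)$.
- *Sudakov–Fernique.* If one centered Gaussian process has smaller increment variances than another, it has a smaller expected supremum.

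### B. Analysis of Step 1

**Lemma 1.** *Let $\delta=\delta_{8K}(B)\le1/4$ and fix $R\in\mathbb R^{n\times n_2}$. Outside an event of probability $Ce^{-cK}$, the following holds if $\max_it_i\le n$. For every $Z$, Step 1 applied to $Y'=BDR+Z$ gives*
$$\|P-DR\|_{(4K)}\le C\delta\Lambda\|R\|+4\|Z\|.$$

*Proof.* By homogeneity, assume $\|R\|=1$. (If $R=0$, only the terms in $Z$ remain below.) Write $DR=W^0+W^1$, where $W^0$ holds the rows of norm greater than $K^{-1/2}$. By (11), (12) and Chernoff's bound, except with probability $Ce^{-cK}$,
$$W^0\text{ has at most }2K\text{ nonzero rows},\qquad \|W^1\|^2\le\sum_i\min(t_i^2|R_i|^2,1/K)\le6\Lambda.$$
These events depend only on $t$. Condition on such a $t$, and write $W^1=\mathrm{diag}(\omega)M$ with $M$ fixed.

Let $G=B^TB-\mathrm{Id}$. Every submatrix $G_{I,J}$ with $|I\cup J|\le8K$ has operator norm at most $\delta$. Sort the rows of $M$ by decreasing norm and group them into consecutive blocks $J_1,J_2,\dots$ of size $K$, the last possibly shorter. Let $a_l$ be the largest row norm in $J_l$. Then $a_1^2\le1/K$ and $a_{l+1}^2\le\|M_{J_l}\|^2/K$, so $\sum_la_l^2\le7\Lambda/K$.

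Fix a set $I$ of $\min(4K,n)$ rows. The seminorm $h_I(x)=\|(G\,\mathrm{diag}(x)M)_I\|$ satisfies
$$h_I(x)\le\delta\sum_la_l|x_{J_l}|\le\delta\sqrt{7\Lambda/K}\,|x|,$$
$$\mathbb E\,h_I(\omega)^2=\sum_i|G_{I,i}|^2|M_i|^2\le6\delta^2\Lambda.$$
Apply Talagrand's inequality with $u^2=80K\Lambda$, and take a union bound over the at most $e^{4K\Lambda}$ sets $I$. This gives $\|GW^1\|_{(4K)}\le C\delta\Lambda$, except with probability $4e^{-K\Lambda}$.

Now let $V$ have at most $2K$ nonzero rows, and put $P(V)=V+B^T(Y'-BV)$. Then
$$P(V)-DR=G(W^0-V)+GW^1+B^TZ,$$
and therefore
$$\|P(V)-DR\|_{(4K)}\le\delta\|W^0-V\|+C\delta\Lambda+2\|Z\|. \tag{14}$$
By (13) and the bound on $\|W^1\|$, the next iterate $V^+$ obeys
$$\|V^+-W^0\|\le\tfrac12\|V-W^0\|+C\Lambda+4\|Z\|.$$
The initial error is $\|W^0\|\le n$. After $\lceil\log_2n\rceil$ iterations the error is at most $C\Lambda+8\|Z\|$. Substituting this in (14) proves the lemma. ∎

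### C. Analysis of Step 3

Let $\mathcal V$ be the set of $v\in\mathbb R^{d\times\rho}$ with $\|v\|\le1$ and at most $2k$ nonzero entries. The absolute values of the entries of such a $v$ sum to at most $\sqrt{2k}$. Also $\|\Psi v\|\le1$, and the columns of $\Psi$ have norm at most one. So (11) gives
$$\sum_i\mathbb E\,|t_i(\Psi v)_i-(\Phi v)_i|\le\sum_l|v_l|\sum_i2\Psi_{il}^2\le2\sqrt{2k}, \tag{15}$$
$$\sum_i\mathbb E\big(|(\Phi v)_i|-\tau\big)_+\le\frac1\tau+2\sqrt{2k}. \tag{16}$$
The next lemma makes (16) uniform in $v$. It takes the place of an incoherence assumption.

**Lemma 2.** *Fix $\tau>0$. With probability at least $1-1/n$,*
$$Q:=\sup_{v\in\mathcal V}\sum_i\big(|(\Phi v)_i|-\tau\big)_+\le\frac2\tau+C\sqrt k\,\Lambda.$$

*Proof.* The function $\chi(u)=(|u|-\tau)_+$ is $1$-Lipschitz on $\mathbb R^\rho$. Let $z\in\mathbb R^n$ and $N\in\mathbb R^{n\times\rho}$ have independent standard Gaussian entries. Use (16) and Gaussian symmetrization, and then Sudakov–Fernique conditionally on $t$:
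$$\mathbb EQ-\frac1\tau-2\sqrt{2k}\le C\,\mathbb E\sup_v\sum_iz_i\chi((\Phi v)_i)\le C\,\mathbb E\sup_v\langle\Phi^TN,v\rangle.$$
Bounding the largest of the $d\rho$ Gaussian entries of $\Phi^TN$, the right side is at most
$$C\sqrt{k\Lambda}\ \mathbb E\max_l|\Phi_{\cdot l}|,$$
where $\Phi_{\cdot l}$ is the $l$th column of $\Phi$.

Each $|\Phi_{\cdot l}|^2$ is a sum of independent $[0,1]$-valued variables, with mean at most $3\Lambda$ by (12). Hence $\mathbb E\exp|\Phi_{\cdot l}|^2\le e^{6\Lambda}$, and Jensen's inequality gives $\mathbb E\max_l|\Phi_{\cdot l}|^2\le7\Lambda$. It follows that $\mathbb EQ\le1/\tau+C\sqrt k\Lambda$.

Since $|\Phi_{il}|\le1$, every summand of $Q$ lies in $[0,\sqrt{2k}]$. The self-bounding inequality for $Q/\sqrt{2k}$ and Markov's inequality give $Q\le2\,\mathbb EQ+\sqrt{2k}\,\Lambda$, except with probability $e^{-\Lambda}\le1/n$. ∎

**Lemma 3.** *There is an absolute constant $\gamma\in(0,1/2]$ with the following property. Let $K\ge Ck\Lambda^2$, and let $\mathcal G$ be the event of Lemma 2 for $\tau=1/(\gamma\sqrt K)$. Fix $r>0$, a matrix $\Delta$ with $\|\Delta\|\le r$, and $e\in\mathbb R^n_+$ with $\|e\|\le\gamma^3r$.*

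*On $\mathcal G$, outside an event of probability $C\exp(-cK)$, the following holds for all $\widetilde\Delta$ and all $w\in\mathbb R_+^n$. If*
$$|\widetilde\Delta_i-\Delta_i|\le w_i/t_i+e_i\quad\text{for all }i,\qquad \|w\|_{(4K)}\le\gamma^3r, \tag{17}$$
*then Step 3, with $\lambda=r/\sqrt K$, gives $\|\Gamma-\Psi^T\Delta\|_{[2k]}\le r/8$.*

*Proof.* The constants displayed in this proof do not depend on $\gamma$. We choose $\gamma$ at the end, and then take the constant in $K\ge Ck\Lambda^2$ large in terms of $\gamma$.

*Effect of the perturbation.* Define
$$I_1=\{i:t_i|\Delta_i|>\lambda/2\},\quad I_2=\{i:t_ie_i>\gamma^2\lambda\},\quad I_3=\{i:w_i>\gamma^2\lambda\}.$$
By (11) and Chernoff's bound, $|I_1|\le8K$ and $|I_2|\le2\gamma^2K$, except with probability $2\exp(-\gamma^2K/3)$. Condition (17) forces $|I_3|\le\gamma^2K$.

Outside $I_2\cup I_3$ we have $t_i|\widetilde\Delta_i-\Delta_i|\le2\gamma^2\lambda\le\lambda/2$. Write $\zeta_i=\zeta(t_i\Delta_i)$ and $\widetilde\zeta_i=\zeta(t_i\widetilde\Delta_i)$. Because $t_i\ge1$, the vectors $\zeta_i$, $\widetilde\zeta_i$, $\beta(\Delta_i)$ and $\beta(\widetilde\Delta_i)$ all vanish outside $I_1\cup I_2\cup I_3$. This set has at most $9K$ elements.

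Use the Lipschitz bound for $\zeta$ on $I_1\setminus(I_2\cup I_3)$, and $|\zeta|\le3\lambda$ on $I_2\cup I_3$. For $\beta$, use its Lipschitz bound and (17). We obtain
$$\sum_i|\widetilde\zeta_i-\zeta_i|\le C\gamma^2K\lambda,\qquad \|\beta(\widetilde\Delta)-\beta(\Delta)\|\le C\gamma^3r. \tag{18}$$

*Concentration.* Taking a $1/2$-net on each support gives a set $\mathcal N\subset\mathcal V$ with $|\mathcal N|\le(5d\rho)^{2k}$ and $\|M\|_{[2k]}\le2\max_{v\in\mathcal N}\langle v,M\rangle$ for all $M$.

Fix $v\in\mathcal N$. Let $u_i=(\Phi v)_i$, and let $\bar u_i$ be its projection onto the ball of radius $\tau$. The variables $\langle\bar u_i,\zeta_i\rangle$ are independent and bounded by $3\tau\lambda$. The $i$th is nonzero with probability at most $|\Delta_i|^2/\lambda^2$, so their variances sum to at most $9\tau^2\lambda^2K$. Since $\gamma r=\gamma^2\tau\lambda K$, Bernstein's inequality shows that their sum is within $\gamma r$ of its mean, except with probability $2\exp(-c\gamma^4K)$. The lower bound on $K$ absorbs a union bound over $\mathcal N$.

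By (6),
$$\sum_i\mathbb E\langle t_i(\Psi v)_i,\zeta_i\rangle=\langle\Psi v,\Delta-\beta(\Delta)\rangle.$$
By (15) and (16), replacing $t_i(\Psi v)_i$ with $\bar u_i$ changes the left side by at most $3\lambda(1/\tau+4\sqrt{2k})\le C\gamma r$. Hence, for all $v\in\mathcal N$,
$$\Big|\sum_i\langle\bar u_i,\zeta_i\rangle-\langle\Psi v,\Delta-\beta(\Delta)\rangle\Big|\le C\gamma r. \tag{19}$$
None of the excluded events depends on $\widetilde\Delta$ or $w$.

*Conclusion.* For $v\in\mathcal N$,
$$\begin{aligned}\langle v,\Gamma-\Psi^T\Delta\rangle={}&\langle\Psi v,\beta(\widetilde\Delta)-\beta(\Delta)\rangle+\sum_i\langle\bar u_i,\widetilde\zeta_i-\zeta_i\rangle+\sum_i\langle u_i-\bar u_i,\widetilde\zeta_i\rangle\\&+\Big(\sum_i\langle\bar u_i,\zeta_i\rangle-\langle\Psi v,\Delta-\beta(\Delta)\rangle\Big).\end{aligned}$$
The first two terms are at most $C\gamma r$ by (18). On $\mathcal G$ we have $Q\le3\gamma\sqrt K$, so the third is at most $3\lambda Q\le9\gamma r$. The last is bounded by (19). Thus $\|\Gamma-\Psi^T\Delta\|_{[2k]}\le C_1\gamma r$ for an absolute $C_1\ge1$, and we take $\gamma=1/(8C_1)$. ∎

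### D. Proof of Theorem 1

The iterates depend on the mask. We handle this by confining them to small sets that do not.

Fix $(X,S)\in\mathcal X$, and put $\Theta=\Psi^TS$ and $r_j=2^{-j}r_0$. Let $\mathcal S_0=\{0\}$. For $j\ge1$, let $\mathcal S_j$ consist of all $\Psi\Theta'$ such that $\Theta'$ has at most $k$ nonzero entries, these are multiples of $r_j/(4\sqrt k)$, and $\|\Theta'-\Theta\|\le r_j$. Since $S=\Psi\Theta$, every member of $\mathcal S_j$ is within $r_j$ of $S$.

On a fixed support of size $k$, the grid cubes centered at these $\Theta'$ are disjoint and lie in a ball of radius $9r_j/8$. Comparing volumes gives $|\mathcal S_j|\le(Cd\rho)^k$.

For every pair in $\mathcal X$, every $j<T$ and every $S'\in\mathcal S_j$, apply Lemma 1 to $R=X-F(S')$. Whenever $\|e\|\le\gamma^3r_j$, also apply Lemma 3 to $r=r_j$ and $\Delta=S-S'$. The excluded events have total probability at most
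$$|\mathcal X|\,T\,(Cd\rho)^k\,C\exp(-cK)\le1/n.$$
The events $\mathcal G$ and $\{\max_it_i\le n\}$ each fail with probability at most $1/n$. From now on the mask avoids all these failures.

Fix a pair and any $Z$. Write $\sigma=\sigma_k(\Theta)$ and
$$r_*=C_2\big(\sigma+\|e\|+\kappa\nu/\mu+\kappa\|Z\|\big),$$
with $C_2$ a large absolute constant. Suppose round $j$ starts with $\widehat S\in\mathcal S_j$ and $r=r_j\ge r_*$. Put
$$R=X-F(\widehat S),\qquad \Delta=S-\widehat S,\qquad w_i=\kappa|(P-DR)_i|.$$
The argument of $g_i$ in Step 2 differs from $X_i$ by $(D^{-1}(P-DR))_i$. So (7) gives $|\widetilde\Delta_i-\Delta_i|\le w_i/t_i+e_i$. By Lemma 1 and (8),
$$\|w\|_{(4K)}\le C\delta_{8K}(B)\Lambda\,\kappa(\mathcal Ur+\nu)+4\kappa\|Z\|\le\gamma^3r,$$
provided the constant $c$ in the theorem is small and $C_2$ is large. For such $C_2$ we also have $\|e\|\le\gamma^3r$ and $\sigma\le r/16$.

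Lemma 3 now gives $\|\Psi^T\widehat S+\Gamma-\Theta\|_{[2k]}\le r/8$. Apply the entrywise form of (13) with $M=\mathrm{Th}_k\Theta$. Rounding costs at most $r/16$, so
$$\|\Theta'-\Theta\|\le2(r/8+\sigma)+\sigma+r/16\le r/2.$$
Hence $\Psi\Theta'\in\mathcal S_{j+1}$. It lies within $3r/2$ of $\widehat S$, so the update is accepted.

If $r_j\ge r_*$ for all $j<T$, induction gives a final error of at most $r_T$. Otherwise let $j$ be the first index with $r_j<r_*$. The error at the start of that round is at most $r_j$. The test in Step 4 limits all later movement to $\sum_{l\ge j}2r_l\le4r_j$. The final error is then at most $5r_*$. ∎

### E. Proof of Theorem 2

By (3) and (4), the pair $(F(S)+E,S)$ is admissible with $\kappa=3/\mathcal L$, $e_i=\kappa|E_i|$ and $\nu=\|E\|$. Part (a) is Theorem 1 for this single pair, with $\mu=3\xi$.

For (b), put $\eta=2^{-T}r_0/(\xi n^2)$, and choose a maximal $\eta$-separated subset of the sources in question. The map $S\mapsto\Psi^TS$ is an isometry, so this subset has at most $(d\rho)^k(3r_0/\eta)^k$ elements. The logarithm of this number is at most $Ck(\Lambda+T+\log\xi)$. Theorem 1 therefore applies to the corresponding family of pairs.

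On its event, $\|A\|_{\rm op}\le n\|B\|\le n\sqrt{2n}\le n^2$. Given $S$, choose $S'$ in the subset with $\|S-S'\|\le\eta$. Then $Y=A(F(S')+E)+Z'$, where
$$\|Z'\|\le\|Z\|+n^2\mathcal U\eta=\|Z\|+\mathcal L2^{-T}r_0.$$
The bound for $S'$ and the triangle inequality give (9). ∎

### F. Proof of Theorem 3

By scaling, assume $r_0=200C_0$. Put $a=96C_0$ and $b=a/(4\sqrt k)$. Let $f$ be odd and continuous, with slope $\xi$ on $[-b/\xi,b/\xi]$ and slope $1$ elsewhere.

Split the pixels into $k$ equal blocks. Let $x^0$ have one entry $\pm4b$ in each block, with independent uniform positions and signs, and zeros elsewhere. Let $w\sim N(0,\xi^2n^{-1}\mathrm{Id})$ be independent of $x^0$. Define $S$ by $F(S)=x^0+w$.

The hypothesis on $n$ implies $n/k\ge64$. By the Gaussian tail bound and Chebyshev's inequality, $\max_i|w_i|\le b$ and $|w|\le2\xi$ with probability at least $0.99$. On this event, $S_i=w_i/\xi$ and $|S_i|\le b$ away from the spikes, while $2b\le|S_i|\le5b$ at the spikes. In particular $\sigma_k(S)\le2$ and $\|S\|\le r_0$.

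So with probability at least $0.6$, this event holds and the decoder has error at most $3C_0$. Then at most $36C_0^2/b^2=k/16$ coordinates have error $b/2$ or more. In every block containing no such coordinate, the largest entry of $\widehat S$ in absolute value marks the spike. The probability of locating a spike, averaged over blocks, is therefore at least $1/2$. Fix $A$ and the decoder's random choices so that this remains true.

Let $y=A(x^0+w)$. Fano's inequality and the independence of the positions give the mutual information bound
$$I(x^0;y)\ge k\big(\tfrac12\log(n/k)-\log2\big)\ge\tfrac k4\log(n/k).$$
We may assume that $A$ has orthonormal rows. The covariance of $x^0$ is $a^2n^{-1}\mathrm{Id}$, so the Gaussian maximum-entropy bound gives
$$I(x^0;y)\le\frac m2\log\Big(1+\frac{a^2}{\xi^2}\Big)\le\frac{ma^2}{2\xi^2}.$$
Comparing the two bounds proves the theorem. ∎

### G. Proof of Theorem 4

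*Construction.* Index the pixels by $\mathbb F_p\cup\{\infty\}$. For $a\in\mathbb F_p$, let $h_a(i)$ be the Legendre symbol of $i+a$, except that $h_a(-a)=-1$ and $h_a(\infty)=1$. The $h_a$ and the all-ones vector are the columns of Paley's Hadamard matrix. Dividing them by $\sqrt n$ gives the basis $\Psi$.

Let $J$ be a uniformly random $k$-subset of $\mathbb F_p$, and put $S_J=\sum_{a\in J}h_a$. Since $4$ divides $k$, we have $F(S_J)=(x_J,0)$, where products are taken pixelwise and
$$x_J=(2k+S_J)\prod_{a\in J}h_a,\qquad |x_J|^2=n(4k^2+k).$$
Write $u_J=x_J/|x_J|$.

*Correlations.* Suppose that $|J\triangle J'|\ge4$. Expanding, $\langle x_J,x_{J'}\rangle$ is a combination, of total weight $9k^2$, of sums $\sum_i\prod_{a\in M}h_a(i)$ with $1\le|M|\le2k$.

Weil's theorem bounds the sum over $\mathbb F_p$ of the Legendre symbol of a squarefree polynomial of degree $|M|$ by $(|M|-1)\sqrt p$ in absolute value [22, Thm. 5.41]. Our sums differ from such sums at $|M|+1$ points, so each has absolute value at most $4k\sqrt n$. Therefore
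$$|\langle u_J,u_{J'}\rangle|\le\eta:=9k/\sqrt n.$$
For independent $J$ and $J'$, the remaining case $|J\triangle J'|\le2$ has probability at most $kp/\binom pk\le p^{5/4-3k/4}$.

*Hermite expansion.* Put $\alpha=(1+\sigma^2)^{-1/2}$, and condition on $u=u_J$. For the first row of $(A,y)$,
$$\mathbb E\exp\big(\langle w,A_1\rangle-|w|^2/2+sy_1-s^2/2\big)=\exp(\alpha s\langle u,w\rangle).$$
Consider the orthonormal Hermite polynomial with multi-index $\mathbf j$ in $A_1$ and degree $j$ in $y_1$. Comparing coefficients shows that its mean is zero unless $|\mathbf j|=j$, and is then $\alpha^j\sqrt{j!/\mathbf j!}\,u^{\mathbf j}$. Multiplying these means for $u$ and $u'$ and summing over $|\mathbf j|=j$ gives $(\alpha^2\langle u,u'\rangle)^j$.

The $m$ rows are independent given $J$. Hence the squared means of all nonconstant orthonormal Hermite polynomials in $(A,y)$ of degree at most $2k$ sum to
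$$\Sigma=\mathbb E_{J,J'}\sum_{j=1}^k\binom{m+j-1}j\big(\alpha^2\langle u_J,u_{J'}\rangle\big)^j.$$
Splitting into the two cases above,
$$\Sigma\le(1-\eta)^{-m}-1+(m+1)^kp^{5/4-3k/4}.$$
Since $m\eta\le1/2$, we have $(1-\eta)^{-m}-1\le Cm\eta$. Since $m+1\le\sqrt p$ and $k\ge8$, the last term is at most $p^{-3/4}$. Thus $\Sigma\le Cmk/\sqrt n$. Expanding $q$ in the Hermite basis and applying Cauchy–Schwarz completes the proof. ∎
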